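# Resets Cannot Replace a Generative Model: Reward-free Reinforcement Learning under Misspecified Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free reinforcement learning under low-rank MDPs is usually studied with a model class that contains the true dynamics. We assume only that some model in the class has error $\eta$ on average under every policy, and ask how much a sample-efficient learner must amplify this error. The answer depends on how the environment can be accessed. For rank $d$ and horizon $H$, we first prove that a learner who may reset to any previously observed state must lose a factor of $Hd^{1/2-o(1)}$, both in system identification and in policy learning. This holds with two actions, known features and a true environment of rank $d$. It matches what online interaction achieves, so resets do not improve the exponent. The hard instances embed an interactive proof in the dynamics. We then give an algorithm, BLAME, that loses only a factor of $O(H)$ with a generative model, for every true environment and every rank. The two results separate resets from generative models superpolynomially. Finally, we derive a necessary accuracy for reusing a learned representation.

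## 1 Introduction

In reward-free reinforcement learning (RL), an agent gathers data before it is told what to optimize (Jin et al., 2020). It must then return a near-optimal policy for any reward, or a model that is accurate under every policy. The second goal is called system identification.

Low-rank MDPs allow both goals to be met while the representation is being learned. Agarwal et al. (2020) gave the first polynomial guarantee. For rank $d$, horizon $H$ and $K$ actions, Cheng et al. (2023) reduced the cost to $\tilde O(H^3d^2K(d^2+K)/\epsilon^2)$ episodes, proved an $\Omega(HdK/\epsilon^2)$ lower bound, and showed how to learn a representation for later reuse. Huang and Cheng (2026) obtained near-optimal rates for known rewards and named misspecified classes as a future direction.

These results assume that the class contains the true dynamics. A natural relaxation is that some model in the class meets the system identification criterion with error $\eta$. The learner's error is then a multiple of $\eta$, and we call this multiple the *approximation factor*.

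Much of RL takes place in simulators, which can offer two kinds of extra access. *Resets* restore a saved state. A *generative model* starts from any state, including one the simulator has never produced. Resets are far easier to provide, and they often recover guarantees first proved with a generative model (Li et al., 2021; Yin et al., 2022). We address three questions.

- Do resets reduce the approximation factor?
- Can a generative model make the factor independent of the rank?
- How accurate must a learned representation be before it can be reused?

### 1.1 Main Contributions

- **Lower bound.** With resets and polynomially many queries, the factor is at least $Hd^{1/2-o(1)}$ for both goals (Theorem 1). A second construction keeps the factor above $Hd^{\Omega(1/\log\log d)}$ for every quasi-polynomial budget.
- **Algorithm.** BLAME compares two models only along trajectories that both can generate. One batch of queries therefore decides every comparison involving a given model.
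- **Sample complexity.** With a generative model, BLAME attains the factor $26H$ in polynomially many queries, without knowing $\eta$ (Theorem 2). An adaptation of known elimination methods attains $\tilde O(H\sqrt d)$ online (Theorem 3), so the exponent in our lower bound is optimal.
- **Near-accurate representations.** A representation with divergence $\eta$ from the truth under every policy can still force a loss of $Hd^{1/2-o(1)}\eta$, even with resets (Corollary 1).

| Access | Best factor with polynomially many queries |
|---|---|
| Online | $Hd^{1/2\pm o(1)}$ |
| Resets | $Hd^{1/2\pm o(1)}$ |
| Generative model | at most $26H$ |

*Table 1: Approximation factors for both goals, when $(\log d)^2\le H\le \mathrm{poly}(d)$ and $1/\epsilon\le\mathrm{poly}(d)$.*

## 2 Preliminaries and Problem Formulation

**Notation.** Logarithms are in base 2. For distributions $p,p'$, we write $\|p-p'\|=\frac12\sum_x|p(x)-p'(x)|$ for total variation and $p\wedge p'$ for the pointwise minimum. The notation $\tilde O$ hides logarithms of $H,d,K,1/\epsilon$.

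### 2.1 Episodic MDPs

An MDP has $H$ steps, $K$ actions, a fixed initial state $s_1$, and kernels $P_h(\cdot|s,a)$. The state space at each step is finite but arbitrarily large. Rewards are nonnegative and sum to at most 1 along every trajectory. Policies may be randomized and history dependent.

Let $\mathbb P_P^\pi$ be the law of the trajectory $(s_1,a_1,\dots,s_{H+1})$. The true kernels are $P^\star$. We write $\mathbb E_\pi^\star$ for expectation under $\mathbb P^\pi_{P^\star}$, and $V_r^\pi$ for the true value of $\pi$ under reward $r$.

### 2.2 Low-rank MDPs

**Definition 1** (Low-rank MDP; Agarwal et al., 2020). A model $P$ has rank $d$ if $P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ for maps into $\mathbb R^d$ such that $\|\phi_h(s,a)\|_2\le1$ and $\|\sum_s\mu_h(s)g(s)\|_2\le\sqrt d$ for every $[0,1]$-valued $g$.

The learner knows finite classes $\Phi$ and $\Psi$. They define a class $\mathcal P$ of at most $M=|\Phi||\Psi|$ models of rank $d$. We do not assume that $P^\star\in\mathcal P$.

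### 2.3 Access Models and Learning Objectives

**Definition 2** (Access). A query $(h,s,a)$ returns an independent sample from $P_h^\star(\cdot|s,a)$. A *generative model* allows every query. With *resets*, either $(h,s)=(1,s_1)$ or $s$ must have been returned by an earlier query at step $h-1$. An *online* learner can only run episodes from $s_1$.

**Definition 3** (Errors). The system identification error of a model and the suboptimality of a policy are
$$\mathrm{err}(P)=\max_{\pi,h}\mathbb E_\pi^\star\big\|P_h(\cdot|s_h,a_h)-P_h^\star(\cdot|s_h,a_h)\big\|,\qquad \mathrm{sub}_r(\pi)=\max_{\pi'}V_r^{\pi'}-V_r^\pi .$$
The misspecification of the class is $\eta^\star=\min_{P\in\mathcal P}\mathrm{err}(P)$.

These are the two criteria used by Cheng et al. (2023). An algorithm has *approximation factor* $C$ for one of them if, given $\eta\ge\eta^\star$ and $\epsilon>0$, its error is at most $C\eta+\epsilon$ with probability at least $2/3$. It is *sample-efficient* if it makes $\mathrm{poly}(d,K,H,\log M,1/\epsilon)$ queries.

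## 3 Lower Bound on Sample Complexity

The following theorem is our main result. Its proof is in Appendix A.

**Theorem 1** (Lower bound with resets). *There is a function $\gamma(d)\to0$ such that the following holds for all sufficiently large $d$. Let $(G,n,H_0)$ be either*

*(a) $G=d^{1/2-\gamma(d)}$, $\ n=d^{(\log d)^{1/4}}$, $\ H_0=(\log d)^2$; or*

*(b) $G=d^{1/(2v)}$, $\ n=d^{2^v/(2v)}$, $\ H_0=2^v\log d$, for an integer $4\le v\le\frac14\sqrt{\log d}$.*

*For every $H\in[H_0,n]$ and $0<\eta\le1/(4HG)$, there are a reward $r$ and a rank-$d$ class with $K=2$, $|\Phi|=1$ and $\log M\le H$ that have this property. For every algorithm making at most $n$ queries with resets, there is a rank-$d$ MDP $P^\star$ with $\eta^\star\le\eta$ on which, with probability at least $2/5$, its outputs satisfy both*
$$\mathrm{err}(\hat P)\ge HG\eta\qquad\text{and}\qquad \mathrm{sub}_r(\hat\pi)\ge HG\eta .$$
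*The algorithm may know $r$ and $\eta$, and $\hat P$ need not belong to the class.*

Take $\eta=1/(4HG)$ and $\epsilon=1/16$ in part (a). It follows that no sample-efficient algorithm has factor $HG/2$. The horizon can be polylogarithmic in $d$, so the factor $\sqrt d$ cannot be traded for a power of $H$. Part (b) covers larger budgets, and $v=\Theta(\log\log d)$ gives the quasi-polynomial statement in Section 1.1.

The difficulty is that resets let the learner repeat a transition until it sees the outcome it wants. The usual defense is a hidden bit that records a wrong action. That is not available here, because a bad policy sets the bit almost surely and makes $\eta^\star$ a constant. We need a bit that *every policy* sets only rarely, but that is set on *every path to the target the learner can find*. Our construction has two ingredients.

a) The dynamics run an interactive proof about a secret polynomial. An agent who does not know the polynomial can pass only by luck. Resets can manufacture luck, but the hidden bit records it. Soundness of the proof then bounds the misspecification.

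b) The unflagged dynamics have no hidden memory, so all this luck must be evident from a single transition. We design a proof whose state stores about $N$ random field elements and $N$ answers. Recovering from many errors requires almost all $N$ stored random elements to be lucky at once. Over a field of size $q$, this gives rank about $q^{2N}$ and misspecification about $q^{-N}$.

## 4 The BLAME Algorithm

We now present BLAME (**BL**ame-**A**ssigning **M**odel **E**limination), which uses a generative model.

**Blame for one transition.** Fix $P,P'\in\mathcal P$ and $(h,s,a)$, and let $t=\|P_h(\cdot|s,a)-P'_h(\cdot|s,a)\|$. Choose a set $F$ of next states with $P_h(F|s,a)-P_h'(F|s,a)=t$. For the reversed pair, use its complement. Define
$$\beta_h^{P,P'}(s,a)=\mathrm{clip}_{[0,t]}\big(P_h(F|s,a)-P_h^\star(F|s,a)\big).$$
The unclipped quantities for the two orders sum to $t$. Hence
$$\beta_h^{P,P'}+\beta_h^{P',P}=t,\qquad \beta_h^{P,P'}(s,a)\le\|P_h(\cdot|s,a)-P_h^\star(\cdot|s,a)\|. \tag{1}$$

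**Blame for a trajectory.** We accumulate blame under the common part of the two kernels. Set $B_{H+1}=0$ and
$$B_h(s)=\max_a\Big\{\beta_h^{P,P'}(s,a)+\sum_{s'}(P_h\wedge P'_h)(s'|s,a)\,B_{h+1}(s')\Big\}. \tag{2}$$
Let $b(P,P')=B_1(s_1)$. The common part has mass $1-t$, so $B_h\in[0,1]$.

Replacing $\beta$ by $t$ in (2) defines the *coupling distance* $W(P,P')$, which makes sense for any two MDPs. It is the largest probability, over policies, that their stepwise maximal coupling fails.

**Estimation.** A rank-$d$ model $P$ has known distributions $\nu_{h+1}$ with $P_h(\cdot|s,a)\le d\,\nu_{h+1}$ for all $(s,a)$ (Lemma 3). They also dominate $P_h\wedge P'_h$ for every opponent $P'$. Let $\nu_1$ be the point mass at $s_1$.

At each step $h$, draw $n_0$ states from $\nu_h$ and query every action $n_1$ times at each of them. Evaluate (2) on these states, using empirical frequencies for $P_h^\star(F|s,a)$ and replacing the sum by
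$$\frac1{n_0}\sum_{i=1}^{n_0}\frac{(P_h\wedge P_h')(s_i|s,a)}{\nu_{h+1}(s_i)}\,\hat B_{h+1}(s_i), \tag{3}$$
where the $s_i$ are the states drawn for step $h+1$. One batch gives estimates $\hat b(P,P')$ and $\hat b(P',P)$ for all $P'$.

> **Algorithm 1: BLAME**
>
> **Input:** class $\mathcal P$ and $\epsilon,\delta\in(0,1)$. Set $\xi=\epsilon/20$ and $\mathcal V=\mathcal P$.
>
> **Phase I: Exploration.** Repeat $J=\lceil\log(2M/\delta)\rceil$ times, stopping early if $\mathcal V$ is empty:
> 1. Draw a *champion* $P$ uniformly from $\mathcal V$.
> 2. Estimate $b(P,P')$ and $b(P',P)$ for all $P'\in\mathcal P$.
> 3. Record $\mathrm{score}(P)=\max_{P'\in\mathcal P}\hat b(P,P')$.
> 4. Remove every $P'\in\mathcal V$ with $\hat b(P',P)\ge\hat b(P,P')-2\xi$.
>
> **Phase II: Planning.** Output the champion $\hat P$ with the smallest score. For any reward $r$, output an optimal policy $\hat\pi_r$ of $\hat P$.

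## 5 Upper Bounds on Sample Complexity

With a generative model, the rank affects the number of queries but not the approximation factor. The proof is in Appendix B.

**Theorem 2** (Generative model). *Let $P^\star$ be any MDP. With suitable $n_0,n_1$, BLAME makes $\tilde O\big(H^5dK\log^3(2M/\delta)/\epsilon^4\big)$ queries, and with probability at least $1-\delta$,*
$$W(\hat P,P^\star)\le13\min_{P\in\mathcal P}W(P,P^\star)+\epsilon/2 .$$
*On this event, $\mathrm{err}(\hat P)\le26H\eta^\star+\epsilon$, and $\mathrm{sub}_r(\hat\pi_r)\le26H\eta^\star+\epsilon$ for every reward $r$.*

Consider the instances of Theorem 1(a) with $H=\lceil(\log d)^2\rceil$ and $\eta=1/(4HG)$. BLAME reaches error $d^{-1/2+o(1)}$ with $\mathrm{poly}(d)$ queries. With resets, error below $1/4$ requires $d^{\omega(1)}$ queries.

The next result shows that the exponent in Theorem 1(a) is optimal. It adapts the elimination arguments of Jiang et al. (2017), Sun et al. (2019) and Henaff (2019), and we claim no novelty for the method. The proof is in Appendix C.

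**Theorem 3** (Online access). *Let $P^\star$ be any MDP. Given $\eta\ge\eta^\star$, there is an online algorithm using $\tilde O(H^4d^2K\log(2M/\delta)/\epsilon^2)$ episodes whose system identification error, and whose suboptimality for every reward, are at most $\tilde O(H\sqrt d)\,\eta+\epsilon$ with probability at least $1-\delta$.*

## 6 Reusing a Near-Accurate Representation

Cheng et al. (2023) measure a learned representation $\tilde\phi$ by $\|D_\nu(\phi^\star,\tilde\phi)^{1/2}\|_F^2$. Here $D_\nu(\phi^\star,\tilde\phi)$ is the residual second moment after regressing $\tilde\phi$ on $\phi^\star$ under a state-action distribution $\nu$. Equivalently,
$$\|D_\nu(\phi^\star,\tilde\phi)^{1/2}\|_F^2=\min_{A}\mathbb E_\nu\|\tilde\phi-A\phi^\star\|_2^2 .$$

**Corollary 1.** *In Theorem 1, the feature map $\tilde\phi$ given to the learner satisfies $\|D_\nu(\phi_h^\star,\tilde\phi_h)^{1/2}\|_F^2\le\eta$ for every step $h$ and the state-action distribution $\nu$ of every policy at that step.*

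*Proof.* In Appendix A.1, both maps take values in the standard basis. They differ only at flagged states, which have probability at most $\eta/2$. Take $A=I$. ∎

So a bound on this divergence can guarantee sample-efficient learning to accuracy $\epsilon<1/4$ only if it is below $\epsilon/(Hd^{1/2-o(1)})$. This remains true when the bound holds under all policies and the learner has resets.

## 7 Related Work

**Misspecification.** Du et al. (2020) and Lattimore et al. (2020) established a $\sqrt d$ amplification for approximately linear value functions. It persists with a generative model, whereas ours disappears. Amortila et al. (2024) avoid amplification in coverable MDPs when the error is bounded at every state. Our error is bounded only on average under each policy, a type of assumption also studied by Li and Yang (2024). Ross and Bagnell (2012) study agnostic system identification from a given exploration distribution, with guarantees that depend on its mismatch with good policies.

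**Simulator access.** Wang et al. (2021) separate online from generative access for linear $Q^\star$ with a gap, and Li et al. (2021) show that revisiting states overcomes that barrier. Mhammedi et al. (2024) use resets to learn coverable MDPs under weak realizability assumptions. The closest work is Krishnamurthy et al. (2025). They show that learning from a policy class alone is hard with resets, but tractable in Block MDPs when exploratory initial states are also available. Our learner has much more information, namely a model class that is nearly correct under every policy.

**Techniques.** Hiding a latent variable in random labels is standard (Sekhari et al., 2021; Foster et al., 2022). Our first lock uses the random evaluation step of the sum-check protocol (Lund et al., 1992). Our second uses restrictions of polynomials to lines (Rubinfeld and Sudan, 1996). Flagged transitions are analogous to violations of round-by-round soundness (Canetti et al., 2019).

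BLAME combines Scheffé tests (Devroye and Lugosi, 2001), random-pivot selection (Acharya et al., 2018), and dynamic programming on sampled states (Rust, 1997). The distance $W$ is an adapted form of total variation, and it plays the role of the truncated value function of Cheng et al. (2023).

## 8 Conclusions

For misspecified low-rank MDPs, polynomially many resets leave the approximation factor at $Hd^{1/2\pm o(1)}$, while a generative model reduces it to $O(H)$. Our lower bound is asymptotic, and at exponent $1/2$ it is quasi-polynomial rather than exponential. We do not know whether a larger quasi-polynomial number of resets achieves a smaller exponent. Our upper bounds enumerate the model class, so oracle-efficient versions also remain open.

## A Proof of Theorem 1

Step 1 reduces the theorem to the construction of a *lock*. Step 2 gives a simple lock and proves part (b). Step 3 gives the lock with the optimal exponent and proves part (a).

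**Definition 4** (Lock). A lock is an MDP with two actions, $L$ steps and at most $w$ states per step, together with a finite set $\Theta$ of keys. Its kernel does not depend on the key. Each key $\theta$ has a set $\mathcal B_\theta$ of *flagged transitions* and a set $Z_\theta$ of final states.

A path is a full trajectory whose transitions all have positive probability. It *opens* $\theta$ if it avoids $\mathcal B_\theta$ and ends in $Z_\theta$. The lock has soundness $\alpha$ if:

- **(L1)** For each $\theta$, some policy opens $\theta$ with probability 1.
- **(L2)** For each $\theta$, every policy uses a transition of $\mathcal B_\theta$ with probability at most $\alpha$.
- **(L3)** Every path opens at most one key.

### A.1 Step 1: From a Lock to Hard MDP Instances

**Proposition 1.** *Suppose that a lock with soundness $\alpha$ satisfies*
$$4w+8\le d,\qquad L+3\le H\le n\le|\Theta|/200,\qquad 16(L+3)\alpha G\le1,\qquad \log|\Theta|\le L .$$
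*Then the conclusion of Theorem 1 holds for every $0<\eta\le 1/(4HG)$.*

*Proof.* Put $T=\lfloor H/(L+3)\rfloor$ and $\rho=4HG\eta\le1$. Since $T\ge H/(2(L+3))$,
$$\rho\alpha/T\le\eta/2. \tag{4}$$

**The models.** A state is a pair $(z,u)$. The visible part $z$ is a lock state, *idle* or *goal*. The label $u$ lies in a finite set $U$. The initial state is idle and has no label.

For $\theta\in\Theta$ and $\sigma\in\{0,1\}$, the model $P^{\theta,\sigma}$ begins with $T$ stages of $L+2$ steps each:

1. *Entry.* Idle moves to the initial lock state with probability $\rho/T$.
2. *Lock.* For $L$ steps, lock states follow the kernel of the lock.
3. *Exit.* A final lock state moves to goal if it lies in $Z_\theta$, and to idle otherwise.

At step $H$, goal moves to idle if $\sigma=0$. In all other cases idle and goal stay where they are. Every new label is uniform on $U$. The reward is 1 for being at goal at step $H$, and 0 otherwise.

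**The environments.** Let $U_1\subset U$ have size $\lceil400n^2\rceil$, and take $|U|\ge2|U_1|/\eta$. A state is *flagged* if its label lies in $U_1$. The environment indexed by $(\theta,\sigma,U_1)$ differs from $P^{\theta,\sigma}$ in two ways.

- After a lock transition that starts from a flagged state or belongs to $\mathcal B_\theta$, the new label is uniform on $U_1$. After any other transition it is uniform on $U\setminus U_1$.
- At an exit, a flagged lock state always moves to idle.

Let $\phi^\star$ be the standard basis vector indexed by $(z,\text{flag},a)$, and let $\tilde\phi$ be the one indexed by $(z,0,a)$. Take the coordinates of $\mu$ to be the corresponding next-state laws. Then the environments and the models satisfy Definition 1 in dimension $4(w+2)\le d$. The class has $\Phi=\{\tilde\phi\}$ and $\log M=1+\log|\Theta|\le H$.

**Misspecification.** Within a stage, labels are independent noise until the first flagged transition. Up to that time any policy acts as a randomized policy of the lock. By (L2) and (4), a given stage contains a flagged state with probability at most $\eta/2$.

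Couple the next visible parts under the model and the environment. Unless the current or next state is flagged, the two kernels differ only in the law of the label, by $|U_1|/|U|\le\eta/2$. Hence $\mathrm{err}(P^{\theta,\sigma})\le\eta$.

By (L1), some policy $\pi_\theta$ is at goal at step $H$ with probability $1-(1-\rho/T)^T\ge\rho/2$.

**The learner does not see the goal.** Draw $\theta,\sigma,U_1$ uniformly and independently. After the learner stops, run $\hat\pi$ for one *test episode*. In this episode, one uniformly chosen stage has its entry probability raised to 1. There are at most $n+H\le2n$ queries in total.

Compare this run with an *ideal run*. There, every exit leads to idle, and labels are drawn from $U$ uniformly without replacement. The ideal run is independent of $\theta$.

To couple the runs, write $U_1=\psi(I)$, where $I\subset U$ is fixed and $\psi$ is a uniform permutation of $U$. A real label is $\psi(i)$, with the index $i$ uniform on $I$ or on $U\setminus I$. If $i$ is new, then $\psi(i)$ is uniform among the unused labels, whichever set $i$ came from. Some index repeats with probability at most $(2n)^2/|U_1|\le0.01$.

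While labels are distinct, each returned state has a unique chain of ancestors. A lock state is flagged exactly when this chain uses $\mathcal B_\theta$ in the current stage. The two runs can therefore be kept identical until an index repeats or an exit is queried at a state whose chain opens $\theta$.

By (L3), the exit queries of the ideal run open at most $2n$ keys. The true key is among them with probability at most $2n/|\Theta|\le0.01$. So the real run sees the goal with probability at most $0.02$.

**Policy error.** Summing over the stage in which the goal is first reached gives
$$V_r^{\hat\pi}=\rho\cdot\Pr[\text{the test episode first reaches goal in the chosen stage}],$$
for each fixed environment and policy. Thus $\mathbb E V_r^{\hat\pi}\le0.02\rho$. By Markov's inequality, $\mathrm{sub}_r(\hat\pi)\ge\rho/4$ with probability at least $0.92$.

**Model error.** Fix $\theta$ and $U_1$. Under $\pi_\theta$, the law of $(s_H,a_H)$ does not depend on $\sigma$. At goal, the two possible kernels at step $H$ have disjoint supports. Hence the errors of any $\hat P$ in the two environments sum to at least $\rho/2$.

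The runs for $\sigma=0$ and $\sigma=1$ can be coupled to agree unless the goal is seen. Therefore $\mathrm{err}(\hat P)\ge\rho/4$ with probability at least $0.49$.

Both errors are at least $\rho/4=HG\eta$ with probability at least $0.41$. By averaging, the same holds for some fixed environment. ∎

### A.2 Step 2: A Lock from Multilinear Polynomials

Let $q$ be the largest power of 2 with $8q^{v+2}\le d$. The keys are the multilinear polynomials in $v$ variables over $\mathbb F_q$, so $|\Theta|=q^{2^v}$.

The lock stores a claim $(x,y)\in\mathbb F_q^v\times\mathbb F_q$, which is *true* if $\theta(x)=y$. Initially $x=0$ and the agent submits $y$. In a move on coordinate $i$, the agent submits a slope $c$. The lock then draws $\lambda$ uniformly from $\mathbb F_q\setminus\{x_i\}$, replaces $y$ by $y+c(\lambda-x_i)$, and replaces $x_i$ by $\lambda$.

The coordinates follow the schedule $S_v$, where $S_1=(1)$ and $S_j=(S_{j-1},j,S_{j-1})$. Submissions are entered one bit per step into a buffer in the state. Thus $w\le q^{v+2}$ and $L=2^v\log q=\log|\Theta|$.

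A transition is flagged if it turns a false claim into a true one. The set $Z_\theta$ consists of the true final claims.

- **(L1)** The agent submits the true initial value and the true slopes.
- **(L2)** From a false claim, the submitted affine function differs from the restriction of $\theta$. They agree at no more than one $\lambda$. A union bound over the moves gives $(2^v-1)/(q-1)\le2^v/q=:\alpha$.
- **(L3)** On a path that opens $\theta$, all $2^v$ claims are true. It suffices to show that a multilinear polynomial vanishing at the $2^v$ visited points is zero. The two halves of the schedule use distinct fixed values of $x_v$. By induction the polynomial vanishes on both slices. It is affine in $x_v$, so it is zero.

Since $v\ge4$, we have $q\ge d^{2/(3v)}/4$. Since $v\le\frac14\sqrt{\log d}$, for large $d$ we have $d^{1/(6v)}\ge64\cdot4^v\log d$. With $G=d^{1/(2v)}$, these give $q\ge16\cdot4^vG\log d$.

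Also $L+3\le2^v\log d$. It follows that $16(L+3)\alpha G\le1$ and $|\Theta|\ge200\,G^{2^v}=200n$. Proposition 1 now proves part (b). ∎

### A.3 Step 3: A Lock with the Optimal Exponent

**Parameters.** Choose integer powers of two $\kappa$ and $m$ with
$$\frac1{2\log\log d}<\kappa\le\frac1{\log\log d},\qquad (\log d)^{0.3}\le m<2(\log d)^{0.3}.$$
Let $N=m^2(m+1)$ and $R=2m^2$. Let $q$ be the largest power of $m$ with $q^{(2+3\kappa)N}\le d$. Then $\log q=\Omega((\log d)^{0.1})$, so for large $d$,
$$\kappa\le\tfrac18,\qquad m\ge\kappa^{-2},\qquad q^\kappa\ge m^6,\qquad d\le(mq)^{(2+3\kappa)N}\le q^{(2+4\kappa)N}. \tag{5}$$
The field $\mathbb F_q$ contains $\mathbb F_m$. Partition $\mathbb F_q$ into sets $X_1,\dots,X_R$ of size $q/R$.

**Keys.** A key is a polynomial $\theta(p,x)$ over $\mathbb F_q$ of total degree at most $\kappa m$ in $p=(p_1,p_2)$ and degree less than $m^2$ in $x$. We evaluate it only at points $p$ of the affine plane $\mathbb F_m^2$. This plane has $m+1$ directions, each with $m$ parallel lines of $m$ points.

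**Dynamics.** There are $R$ rounds, which cycle through the $m+1$ directions. Round $t$ creates a *table* with one entry $(x_t(p),y_t(p))$ for each point $p$. During the round, the state stores this partial table and the previous $m+1$ tables, as far as they exist.

The round has one move for each line $\ell$ in its direction:

1. The agent submits a polynomial $g$ on $\ell\times\mathbb F_q$, of degree at most $\kappa m$ along $\ell$ and degree less than $m^2$ in $x$. It enters the coefficients one bit per step into a buffer.
2. The lock checks that $g(p,x_{t'}(p))=y_{t'}(p)$ for every $p\in\ell$ and every stored earlier table $t'$. If a check fails, it moves to an absorbing reject state.
3. Otherwise, for each $p\in\ell$, it draws $x_t(p)$ independently and uniformly from $X_t$, and stores $y_t(p)=g(p,x_t(p))$. It then clears the buffer.

Items 2 and 3 are part of the transition that receives the last bit.

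**Flags and targets.** An entry is *correct* for $\theta$ if $y_t(p)=\theta(p,x_t(p))$. A table is *faulty* if more than $\kappa m^2$ of its entries are incorrect.

The transition that completes table $t+m+1$ is flagged if
$$\text{table } t \text{ is faulty, and none of the tables } t+1,\dots,t+m+1 \text{ is faulty.}$$
This depends only on $\theta$ and the two states of the transition, because table $t$ is still stored just before it. The set $Z_\theta$ consists of the final states, other than reject, whose last $m+1$ tables are all non-faulty.

An agent that always submits the restriction of $\theta$ passes every check and creates only correct entries. This proves (L1). The next two lemmas prove (L2) and (L3).

**Lemma 1.** *Condition (L2) holds with $\alpha=q^{-(1-4\kappa)N}$.*

*Proof.* Fix $t$ and condition on a history through round $t$ in which table $t$ is faulty. Let $E$ be the set of points with incorrect entries, so $|E|>\kappa m^2$. Unless the lock rejects, the next $m+1$ rounds process every line once and create $N$ entries. Table $t$ is checked throughout these rounds.

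*Most lines meet $E$.* A uniform line contains a given point with probability $1/m$. It contains two given points with probability $1/(m(m+1))\le1/m^2$. So $|\ell\cap E|$ has mean $|E|/m$ and variance at most its mean. By Chebyshev's inequality, the fraction of lines missing $E$ is at most
$$m/|E|\le1/(\kappa m)\le\kappa .$$

*Most new entries come from a wrong polynomial.* Call a new entry at $p$ *exposed* if the submitted $g(p,\cdot)$ and $\theta(p,\cdot)$ are different polynomials.

If $\ell$ meets $E$ and $g$ passes the check, then $g$ differs from the restriction of $\theta$. Some coefficient of $x^j$ in their difference is therefore a nonzero polynomial of degree at most $\kappa m$ along $\ell$. So at least $(1-\kappa)m$ entries on $\ell$ are exposed. In total, at least $(1-2\kappa)N$ entries are exposed.

*A flag requires almost all of them to be lucky.* If the flagged transition occurs, at most $\kappa N$ of the new entries are incorrect. Hence at least $(1-3\kappa)N$ entries are both exposed and correct.

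Whether an entry is exposed is decided before its evaluation point is drawn. Two distinct polynomials of degree less than $m^2$ agree at fewer than $m^2$ points. Conditionally on all earlier draws, an entry is thus exposed and correct with probability at most $m^2/(q/R)=2m^4/q$.

A union bound over $t$ and over subsets of the $N$ entries bounds the probability of a flag by
$$R\,2^N\Big(\frac{2m^4}{q}\Big)^{(1-3\kappa)N}\le m^{6N}q^{-(1-3\kappa)N}\le q^{-(1-4\kappa)N}.$$
The last inequality uses (5). ∎

**Lemma 2.** *Every path opens at most one key.*

*Proof.* A path that opens $\theta$ has no faulty table. Indeed, none of its last $m+1$ tables is faulty, so the last faulty table would produce a flagged transition.

Suppose a path opens $\theta\ne\theta'$, and let $f=\theta-\theta'$. Then $f(p,x_t(p))=0$ for at least a $1-2\kappa\ge3/4$ fraction of the pairs $(t,p)$.

On the other hand, some coefficient of $x^j$ in $f$ is a nonzero polynomial in $p$ of degree at most $\kappa m$. By the Schwartz–Zippel bound, $f(p,\cdot)$ is identically zero for at most a $\kappa$ fraction of the points. At any other point it has fewer than $m^2=R/2$ roots.

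The values $x_1(p),\dots,x_R(p)$ are distinct because the sets $X_t$ are disjoint. So $f$ vanishes on at most a $\kappa+1/2\le5/8$ fraction of the pairs, a contradiction. ∎

**Proof of Theorem 1(a).** A state holds at most $(m+2)m^2$ entries and a buffer of $(\kappa m+1)m^2$ field elements. Since $\kappa m\ge8$,
$$w\le1+q^{2(m+2)m^2+(\kappa m+1)m^2}\le q^{(2+2\kappa)N},$$
and hence $4w+8\le d$.

The length of the lock is $L=Rm\cdot(\kappa m+1)m^2\log q\le m^6\log q$. As $\log d\ge2m^3\log q$, we have $L+3\le(\log d)^2$.

Next, $\log|\Theta|=m^2\binom{\kappa m+2}2\log q\le L$. By (5), for large $d$,
$$|\Theta|\ge q^{\kappa^2m^4/2}\ge d^{\kappa^2m/6}\ge200\,d^{(\log d)^{1/4}} .$$
Finally,
$$1/\alpha\ge d^{(1-4\kappa)/(2+4\kappa)}\ge d^{1/2-3\kappa}.$$
Proposition 1 therefore applies with $G=d^{1/2-3\kappa}/(16(\log d)^2)=d^{1/2-o(1)}$. ∎

## B Proof of Theorem 2

### B.1 Supporting Lemmas

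**Lemma 3.** *For a rank-$d$ kernel $P_h$, there is a distribution $\nu_{h+1}$ with $P_h(\cdot|s,a)\le d\,\nu_{h+1}$ for all $(s,a)$.*

*Proof.* Among the rows $P_h(\cdot|s,a)$, choose a basis of their span with maximum volume (Awerbuch and Kleinberg, 2008). By Cramer's rule, every row is a combination of these at most $d$ rows with coefficients in $[-1,1]$. The rows are nonnegative, so their average is a valid $\nu_{h+1}$. ∎

**Lemma 4.** *If $\|\mathbb P_P^\pi-\mathbb P_{P^\star}^\pi\|\le\Delta$ for all $\pi$, then $\mathrm{err}(P)\le2\Delta$, and planning in $P$ has suboptimality at most $2\Delta$ for every reward.*

*Proof.* Each policy's value differs by at most $\Delta$ between $P$ and $P^\star$, which gives the second claim.

For the first, consider the process that follows $P^\star$ up to $(s_h,a_h)$ and then uses $P_h$ once. Its distance from the true process is $\mathbb E_\pi^\star\|P_h-P_h^\star\|$. Both processes are within $\Delta$ of the one that follows $P$ for $h$ steps. ∎

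**Lemma 5.** *The coupling distance has the following properties.*

1. *$\max_\pi\|\mathbb P_P^\pi-\mathbb P_{P^\star}^\pi\|\le W(P,P^\star)\le H\,\mathrm{err}(P)$.*
2. *$W$ satisfies the triangle inequality.*
3. *$W(P,P')\le b(P,P')+b(P',P)$.*
4. *$b(P,P')\le2W(P,P^\star)$.*

*Proof.* Unrolling the recursion gives $W=\max_\pi W^\pi$, where
$$W^\pi(P,P')=1-\sum_\tau\pi(\tau)\prod_h(P_h\wedge P'_h)(s_{h+1}|s_h,a_h).$$
Here $\pi(\tau)$ is the product of the action probabilities along the trajectory $\tau$.

*Item 1.* Each summand is at most $\mathbb P^\pi_P(\tau)\wedge\mathbb P^\pi_{P'}(\tau)$, which gives the left inequality. For the right one, bound $P_h\wedge P_h^\star$ by $P_h^\star$ in the recursion.

*Item 2.* Along a trajectory of $P'$, put $e_h=(P_h\wedge P'_h)/P'_h$ and $f_h=(P''_h\wedge P'_h)/P'_h$. Both lie in $[0,1]$, and $P_h\wedge P''_h\ge P'_he_hf_h$. Taking expectations under $\mathbb P_{P'}^\pi$,
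$$1-W^\pi(P,P'')\ge\mathbb E\Big[\prod_he_h\prod_hf_h\Big]\ge\mathbb E\prod_he_h+\mathbb E\prod_hf_h-1 .$$
The right side equals $1-W^\pi(P,P')-W^\pi(P',P'')$.

*Item 3.* This follows from the identity in (1) by backward induction.

*Item 4.* Let $t^\star=\|P_h-P_h^\star\|$ at a given state-action pair. By (1) and $B_{h+1}\in[0,1]$,
$$\beta_h+(P_h\wedge P_h')B_{h+1}\le t^\star+P_hB_{h+1}\le2t^\star+(P_h\wedge P_h^\star)B_{h+1}.$$
Backward induction finishes the proof. ∎

**Lemma 6.** *Let $\zeta=\xi/(4H)$. There are $n_0=\tilde O(d\log(2M/\delta)/\zeta^2)$ and $n_1=\tilde O(\log(2M/\delta)/\zeta^2)$ such that, with probability at least $1-\delta/2$, all estimates $\hat b$ have error at most $\xi$.*

*Proof.* Fix a champion, an opponent, their order, and a sampled state-action pair at step $h$. The function $B_{h+1}$ is deterministic, and the states drawn for step $h+1$ are independent of this pair.

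The weights in (3) lie in $[0,d]$ and have mean at most 1, so their second moment is at most $d$. By Bernstein's inequality, except with probability $O(e^{-\Omega(n_0\zeta^2/d)})$, two bounds hold:

- the average weight is at most $1+\zeta$;
- the weighted average of $B_{h+1}$ is within $\zeta$ of its mean.

By Hoeffding's inequality, the estimate of $\beta_h$ has error at most $\zeta$, except with probability $2e^{-2n_1\zeta^2}$. Take a union bound over the at most $2JMHn_0K$ cases.

The largest error $\Delta_h$ of $\hat B_h$ on the sampled states then satisfies $\Delta_h\le2\zeta+(1+\zeta)\Delta_{h+1}$. Hence $\Delta_1\le2H\zeta(1+\zeta)^H\le\xi$. ∎

### B.2 Proof of Theorem 2

**Step 1: every model is removed.** When the estimates are accurate, $P'$ survives champion $P$ only if $b(P',P)<b(P,P')$. At most half of the ordered pairs in $\mathcal V\times\mathcal V$ satisfy this strict inequality.

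The champion is uniform, so $\mathbb E\big[|\mathcal V|\cdot\mathbf 1\{\text{all estimates so far are accurate}\}\big]$ is at least halved in each round. After $J$ rounds it is at most $\delta/2$. By Lemma 6, with probability at least $1-\delta$ all estimates are accurate and $\mathcal V$ becomes empty. We work on this event.

**Step 2: some champion is good.** Let $P^\circ\in\mathcal P$ minimize $W(\cdot,P^\star)$, with minimum $\omega$. Let $P$ be the champion that removes it. The removal rule and Lemma 5(4) give
$$b(P,P^\circ)\le b(P^\circ,P)+4\xi\le2\omega+4\xi .$$
By Lemma 5(2) and 5(3), $W(P,P^\star)\le5\omega+4\xi$. Lemma 5(4) then gives $\mathrm{score}(P)\le10\omega+9\xi$.

**Step 3: the output is good.** The output has the smallest score, so $b(\hat P,P^\circ)\le10\omega+10\xi$. Therefore
$$W(\hat P,P^\star)\le b(\hat P,P^\circ)+b(P^\circ,\hat P)+\omega\le13\omega+10\xi .$$
This is the first claim, since $\xi=\epsilon/20$. Lemmas 4 and 5(1) give the other two. The number of queries is at most $JHKn_0n_1$. ∎

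## C Proof of Theorem 3

Fix $\xi\in(0,1)$ and set $\lambda=\eta+\xi$. Let $R=O(d\log(2d/\xi))$ be a positive integer with $2^R>(1+R/\xi^2)^d$. Let $P^\circ=\langle\phi^\circ,\mu^\circ\rangle\in\mathcal P$ have $\mathrm{err}(P^\circ)\le\eta$.

**Tests.** For $P,P'\in\mathcal P$, let $g_h^{P,P'}(s)=\max_a\|P_h(\cdot|s,a)-P'_h(\cdot|s,a)\|$. Choose an action $a(s)$ and a set $F(s)$ with $(P_h-P_h')(F(s)|s,a(s))=g_h^{P,P'}(s)$. The residual of a model $Q\in\mathcal P$ on this test is
$$\mathbb E_\pi^\star\big[(Q_h-P^\star_h)(F(s_h)|s_h,a(s_h))\big].$$
Follow $\pi$ to step $h$, take a uniform action, and apply importance weighting. This gives an unbiased estimate whose magnitude and second moment are at most $K$. By Bernstein's inequality, $O(K\log(2MHR/\delta)/\xi^2)$ episodes estimate all $M^3$ residuals to within $\xi$, except with probability $\delta/(H^2R)$.

**Algorithm.** Start with $\mathcal V=\mathcal P$ and run $HR$ rounds. In each round, choose $P,P'\in\mathcal V$ and $\pi$ maximizing $\Delta=\|\mathbb P_P^\pi-\mathbb P_{P'}^\pi\|$. Estimate the residuals under $\pi$ at every step. Delete each model that has an estimated residual of magnitude above $\lambda$. At the end, output any survivor $\hat P$.

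**Analysis.** Assume all estimates are accurate. Then $P^\circ$ is never deleted. Subtracting the residuals of a survivor $P$ and of $P^\circ$ shows that
$$\mathbb E_\pi^\star\, g_h^{P,P^\circ}(s_h)\le2\lambda \tag{6}$$
for every $h$ and every policy $\pi$ already used.

In each round, one of the two chosen models, say $P$, satisfies $\|\mathbb P^\pi_P-\mathbb P^\pi_{P^\star}\|\ge\Delta/2$. This distance is at most $\sum_h\mathbb E_\pi^\star\|P_h-P_h^\star\|$. So some step $h$ has
$$\mathbb E_\pi^\star\, g_h^{P,P^\circ}(s_h)\ge\Delta/(2H)-\eta .$$
One step $h$ arises in at least $R$ rounds. Index $R$ of these rounds by $t$, with policies $\pi_t$, functions $g_t$ and diameters $\Delta_t$. Put
$$x_t=\mathbb E^\star_{\pi_t}\phi_{h-1}^\circ(s_{h-1},a_{h-1}),\qquad y_t=\sum_s\mu^\circ_{h-1}(s)g_t(s).$$
If $h=1$, take $x_t$ to be a fixed unit vector and $y_t=g_t(s_1)x_t$.

Since $\mathrm{err}(P^\circ)\le\eta$, the number $\langle x_i,y_t\rangle$ is within $\eta$ of $\mathbb E_{\pi_i}^\star g_t(s_h)$. With (6), this gives
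$$|\langle x_i,y_t\rangle|\le3\lambda\quad(i<t),\qquad \langle x_t,y_t\rangle\ge\Delta_t/(2H)-2\eta .$$

Let $\Sigma_t=(\xi^2/d)I+\sum_{i<t}x_ix_i^\top$. Then $y_t^\top\Sigma_ty_t\le9R\lambda^2$. If $x_t^\top\Sigma_t^{-1}x_t>1$ for every $t\le R$, the determinant at least doubles $R$ times. The trace bound would then give $2^R\le(1+R/\xi^2)^d$, a contradiction.

By Cauchy–Schwarz, some $t$ therefore has $\langle x_t,y_t\rangle\le3\sqrt R\lambda$, and so $\Delta_t\le10H\sqrt R\lambda$. The diameter never increases. By Lemma 5(1), the trajectory laws of $P^\circ$ are within $H\eta$ of the true ones. Hence
$$\max_\pi\|\mathbb P^\pi_{\hat P}-\mathbb P^\pi_{P^\star}\|\le11H\sqrt R\,(\eta+\xi).$$
Choose $\xi=\tilde\Theta(\epsilon/(H\sqrt d))$ so that $22H\sqrt R\,\xi\le\epsilon$, and apply Lemma 4. The $H^2R$ batches use $\tilde O(H^4d^2K\log(2M/\delta)/\epsilon^2)$ episodes in total. ∎
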